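\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bd}{{\bf d}}
\newcommand{\be}{{\bf e}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\dg}{\operatorname{dg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\it Proof} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{The exact rate of convergence of cyclic coordinatewise $\ell_1$ minimization in high dimensions}
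\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic coordinatewise minimization (CCM) is the standard method for computing the lasso. Its iterates are known to converge even when variables outnumber observations, but the known rates deteriorate with the dimension. We determine the exact dimension-free rate for Gaussian designs in which the number of variables is proportional to the number of observations. The result holds at every penalty level and assumes no sparsity. We give an explicit $\rho_*<1$ such that, for every $\rho>\rho_*$ and with high probability, $r$ cycles reduce the distance to the minimizer by a factor $C\rho^r$. The estimate holds for all $r$ and all starting points of bounded average size, with $C$ independent of the dimension. It fails for every $\rho<\rho_*$. The rate has a phase transition. In one phase it depends only on the number of selected variables per observation. In the other it is set by correlations which the lasso creates by selecting them. Two consequences follow: CCM finds the exact signs of the minimizer in logarithmically many cycles, and, even on independent Gaussian predictors, the cyclic order can be arbitrarily faster or arbitrarily slower than a random order.
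\end{abstract}

\section{Introduction}

Let $E$ be an $m\times n$ matrix with no zero column, let $\y\in\mathbb{R}^m$, and let $\lambda>0$. Consider the lasso problem
\begin{equation}\label{lasso}
\mbox{Minimize } f(\x)=\tfrac12\|\y-E\x\|^2+\lambda\|\x\|_1 \mbox{ over } \x\in\mathbb{R}^n .
\end{equation}
It is usually solved by cyclic coordinatewise minimization (CCM), which is observed to need few cycles even on very large problems \cite{FHHT}. The coefficients are used to select a model, so it is the convergence of the iterates that matters. We ask how fast they converge when $m$ and $n$ are large and comparable. There are three obstacles.
\begin{enumerate}
\item When $m<n$, the smooth part of $f$ is constant along a subspace of dimension at least $n-m$.
\item Near the minimizer a cycle is a non-normal linear map built from the selected columns of $E$. These columns are chosen using $E$, so they are dependent even if the entries of $E$ are independent.
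\item The region in which a cycle is linear shrinks as $n$ grows. The rate of the linear map therefore says nothing, by itself, about the cycles performed before that region is reached.
\end{enumerate}
We first review what is known.

Khare and Rajaratnam \cite{KR}, building on Luo and Tseng \cite{LT}, prove that the CCM iterates converge for a class of $\ell_1$-regularized problems that includes (\ref{lasso}). Their motivation is that high-dimensional objectives are flat, so that function values may settle while the iterates do not. Their theorem concerns a fixed problem and gives no rate. It leaves open whether flatness makes the iterates converge more and more slowly as the dimension grows.

For a fixed problem the convergence is eventually linear \cite{TY}. Tibshirani \cite{T17} gives two explicit bounds on the eventual contraction factor. In our setting both tend to one as $n\to\infty$, and the first is $1-O(n^{-2})$. Klopfenstein et al.\ \cite{KBGSV} prove finite model identification and bound the eventual rate by the spectral radius of a Jacobian. Saha and Tewari \cite{ST} bound function values under an isotonicity assumption. Sun and Ye \cite{SY} and Lee and Wright \cite{LW} show that the cyclic order can be far slower than a random order on equicorrelated quadratics.

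Geometric rates from a statistical model are known for sparse signals under restricted eigenvalue conditions. Agarwal et al.\ \cite{ANW} treat gradient methods, up to statistical precision, and Zhao et al.\ \cite{ZLZ} treat a pathwise coordinate method with modified active set rules. When the selected model has size proportional to $m$, Bayati and Montanari \cite{BM} and Miolane and Montanari \cite{MM} describe the minimizer exactly, but do not study CCM. Mean field methods describe sequential updates in other models for a fixed number of passes \cite{DGPZ}.

In this paper we find the exact dimension-free rate of the unmodified CCM algorithm for Gaussian designs. To our knowledge no such rate was available. The proof uses several existing ideas. We condition on the minimizer by a change of variables of Kac--Rice type, as do Zhou \cite{Zhou} for the lasso and Celentano et al.\ \cite{CFM} for message passing. We use Voiculescu's creation operators \cite{VDN}; the logarithmic mean in our formula also appears in the work of Aagaard and Haagerup \cite{AH} on triangular operators. The phase transition is of the kind found by Baik et al.\ \cite{BBP}. Sign changes are handled by a small gain argument from control theory, in the spirit of \cite{LRP}.

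Section \ref{sec:summary} states the assumptions and the main theorem. Section \ref{sec:linear} analyzes the linearized cycle, and Section \ref{sec:full} the full algorithm. Section \ref{sec:app} contains applications to model selection and to the choice of update order. Three supporting proofs are deferred to the appendix.

\section{Summary of main results}\label{sec:summary}

We make the following assumptions as $n\to\infty$.
\begin{itemize}
\item (A1) The entries of $E$ are independent $N(0,1/m)$, and $n/m\to\gamma\in(0,\infty)$.
\item (A2) $\y=E\bb+\sigma{\boldsymbol\varepsilon}$, where ${\boldsymbol\varepsilon}\sim N(0,I_m)$ and $E,\bb,{\boldsymbol\varepsilon}$ are independent. The numbers $\sigma,\lambda>0$ are fixed.
\item (A3) The entries of $\bb$ are independent copies of a random variable $\beta$ with $0<\Ex\beta^4<\infty$.
\end{itemize}
The minimizer $\x^*$ is almost surely unique \cite{T13}. Let $S$ be its support. We write ``w.h.p.'' for ``with probability tending to one''. Constants $C,c>0$ may depend on $\gamma,\sigma,\lambda$ and the law of $\beta$, but never on $n$. Let $\eta_t(x)=\operatorname{sign}(x)(|x|-t)_+$.

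\medskip
\noindent{\bf Algorithm 1 (CCM).} Start from $\x^0$. For $r=0,1,\ldots$ and $i=1,\ldots,n$, set
$$
x_i^{r+1}=\|E_{\cdot i}\|^{-2}\,\eta_\lambda\Big(E_{\cdot i}^T\Big(\y-\sum_{j<i}E_{\cdot j}x_j^{r+1}-\sum_{j>i}E_{\cdot j}x_j^{r}\Big)\Big).
$$

We now define the rate. Let $Z\sim N(0,1)$ be independent of $\beta$, and write $U=\beta+\tau Z$. By \cite{BM,MM}, the equations
\begin{equation}\label{fixed}
\tau^2=\sigma^2+\gamma\,\Ex(\eta_\theta(U)-\beta)^2,\qquad \theta=\lambda+\theta\gamma\,\mathbb{P}(|U|>\theta)
\end{equation}
have a unique positive solution $(\tau,\theta)$. Put
$$
\chi=1\{|U|>\theta\},\quad \kappa=\gamma\,\Ex\chi,\quad h=\frac{\sqrt\gamma}{\tau}(\eta_\theta(U)-\beta),\quad a=\frac{\sqrt\gamma}{\tau}(U-\eta_\theta(U)).
$$
Then $\kappa=1-\lambda/\theta\in(0,1)$ and $\Ex h^2=1-\sigma^2/\tau^2<1$. The number $\kappa$ is the limit of $|S|/m$. Define
\begin{equation}\label{J}
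J=\begin{pmatrix}\Ex[\chi h^2]&\Ex[\chi ah]\\-\Ex[\chi ah]&\kappa-\Ex[\chi a^2]\end{pmatrix}.
\end{equation}
The symmetric part of $J$ is diagonal with entries less than one. Hence both eigenvalues of $J$ have real part less than one.

Let $\Lambda(t)=\int_0^1t^u\,du=(t-1)/\log t$, an increasing function of $t>0$. Define $w_0>1$ by $\kappa\Lambda(w_0^2)=1$. Jensen's inequality gives $w_0<1/\kappa$. Consider the finite, possibly empty, set
$$
\mathcal W=\{w\in\mathbb{C}:\ w\ne1,\ |w|<w_0,\ w=e^{\mu(w-1)}\mbox{ for an eigenvalue }\mu\mbox{ of }J\},
$$
and put
\begin{equation}\label{rate}
\rho_0=\frac{e^{\kappa(w_0-1)}}{w_0},\qquad \rho_*=\max_{w\in\mathcal W\cup\{w_0\}}\left|\frac{e^{\kappa(w-1)}}{w}\right| .
\end{equation}
The following is the main result of the paper.

\begin{thm}\label{main}
Under (A1)--(A3), we have $\rho_*<1$, and the following hold.
\begin{enumerate}[(a)]
\item For every $\rho>\rho_*$ and $R>0$ there is a constant $C$ such that, w.h.p.,
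$$
\|\x^r-\x^*\|\le C\rho^r\|\x^0-\x^*\|
$$
simultaneously for all $r\ge0$ and all $\x^0$ with $\|\x^0\|\le R\sqrt n$.
\item For every $0<\rho<\rho_*$ and $r\ge1$, w.h.p.\ every neighborhood of $\x^*$ contains a point $\x^0\neq\x^*$, supported on $S$, with $\|\x^r-\x^*\|\ge\rho^r\|\x^0-\x^*\|$.
\end{enumerate}
\end{thm}

Thus $\rho_*$ is the infimum of the rates for which (a) is true. Part (a) covers $\x^0={\bf 0}$ and also starting points that depend on the data. Part (b) concerns the worst starting point; we do not claim a matching lower bound for each individual one. The number $\rho_0$ depends on $\kappa$ alone. It is about $0.27$ at $\kappa=0.1$ and $0.83$ at $\kappa=0.5$, and $1-\rho_0\sim(1-\kappa)^2/2$ as $\kappa\to1$. The set $\mathcal W$ records the effect of selection. Section \ref{sec:app} shows that $\rho_*=\rho_0$ and $\rho_*>\rho_0$ both occur.

The proof has four steps. First, conditionally on the minimizer, $E^TE$ may be replaced by a Wishart matrix with two spikes (Lemma \ref{law}). Second, the linearized cycle has a limiting operator, whose resolvent we factor explicitly. The factors give $\rho_0$, and the spikes give $\mathcal W$ (Lemmas \ref{bulk} and \ref{out}). Third, after a bounded number of cycles only a small fraction of the coordinates can have the wrong sign (Lemmas \ref{margin} and \ref{entry}). Finally, a small fraction of the coordinates may be switched on and off in an arbitrary manner without harming the rate (Lemma \ref{switch}).

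\section{Convergence analysis of the linearized cycle}\label{sec:linear}

Let $\z=\y-E\x^*$ and $\bv=E^T\z$. The KKT conditions state that $|v_i|\le\lambda$ for all $i$, and $v_i=\lambda\operatorname{sign}(x_i^*)$ for $i\in S$. Equivalently, $x_i^*=\eta_\theta(U_i)$, where $U_i=x_i^*+v_i/(1-\kappa)$. We use the following known description of the residual and the debiased lasso.

\begin{lemma}[\cite{BM,MM}]\label{known}
In probability, $\|\z\|/\sqrt m\to(1-\kappa)\tau$, and the empirical law of $(\beta_i,U_i)_{i\le n}$ converges to the law of $(\beta,U)$ in the quadratic Wasserstein distance.
\end{lemma}

Let $\Gamma_n=E^TE=D_n+L_n+L_n^T$, with $D_n$ diagonal and $L_n$ strictly lower triangular. Let $P_B$ denote the coordinate projection on a set $B$ of indices, and let $\Pi_n=P_S$. For a dyadic interval $\mathcal I\subseteq(0,1]$, let $P_{\mathcal I,n}$ be the projection on $\{i:i/n\in\mathcal I\}$. Put
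$$
\bh=\frac{\x^*-\bb}{\sqrt{\|\x^*-\bb\|^2+m\sigma^2}},\qquad \ba=\frac{\bv}{\|\z\|}.
$$
By Lemma \ref{known}, the entries of $\sqrt n\,\bh$ and $\sqrt n\,\ba$ have the limiting laws of $h$ and $a$, and their squares are uniformly integrable. The pairs $(\beta_i,U_i)$ are exchangeable and $U$ has no atoms. Hence, in probability, for $\bxi,\bxi'\in\{\bh,\ba\}$,
\begin{equation}\label{gram}
\begin{gathered}
n^{-1}\tr(P_{\mathcal I,n}\Pi_n)\to|\mathcal I|\,\Ex\chi,\qquad \langle\bxi,P_{\mathcal I,n}\bxi'\rangle\to|\mathcal I|\,\Ex[\xi\xi'],\\
\langle\bxi,P_{\mathcal I,n}\Pi_n\bxi'\rangle\to|\mathcal I|\,\Ex[\chi\xi\xi'].
\end{gathered}
\end{equation}

The next lemma describes what selection does to the design. Let $\mathbb Q$ be the law under which $(\bb,\x^*,\z,\bv)$ has its true distribution and
\begin{equation}\label{spiked}
\Gamma_n=(I-\bh\bh^T)^{1/2}\,W_n\,(I-\bh\bh^T)^{1/2}+\ba\ba^T .
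\end{equation}
Here $W_n=G_0^TG_0$, and $G_0$ is an independent $(m-1)\times n$ matrix with independent $N(0,1/m)$ entries.

\begin{lemma}\label{law}
Events determined by $(\Gamma_n,\bb,\x^*,\z,\bv)$ which hold w.h.p.\ under $\mathbb Q$ also hold w.h.p.\ under the true law.
\end{lemma}

The proof is in the appendix. We next construct the limit of (\ref{spiked}). Let $\Omega$ be the product of $[0,1]$, with Lebesgue measure, and the probability space of $(\beta,Z)$. The $[0,1]$-components of $\omega,\omega_1,\omega_2$ are written $u,u_1,u_2$. Let
$$
\cH=\bigoplus_{j\ge1}\cH_j,\qquad \cH_j=L^2(\Omega^j;\mathbb C),\qquad (\ell\xi)(\omega_1,\omega_2,\ldots)=\xi(\omega_2,\ldots).
$$
Thus $\ell$ maps $\cH_j$ isometrically into $\cH_{j+1}$, and $\ell^*$ vanishes on $\cH_1$. A bounded function $\phi$ on $\Omega$ acts on $\cH$ by multiplication by $\phi(\omega_1)$, and $\ell^*\phi\ell=\Ex\phi$. Let $\Pi$ and $P_{\mathcal I}$ be multiplication by $\chi$ and by $1\{u\in\mathcal I\}$. Regard $h$ and $a$ as elements of $\cH_1$, and set
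$$
W=(I+\sqrt\gamma\,\ell)(I+\sqrt\gamma\,\ell^*),\qquad \Gamma=(I-hh^*)^{1/2}W(I-hh^*)^{1/2}+aa^* .
$$
Write $(I-hh^*)^{1/2}=I-\varsigma hh^*$, so that $2\varsigma-\varsigma^2\|h\|^2=1$. With $g=\sqrt\gamma\,\ell h$ we have $Wh=h+g$, and therefore
\begin{equation}\label{Gamma}
\Gamma=W+aa^*-hh^*-\varsigma(gh^*+hg^*).
\end{equation}

Let $\mathcal A$ be the $C^*$-algebra generated by $\Gamma$, $\Pi$ and the $P_{\mathcal I}$. Let $V_l$ be multiplication by $e^{2\pi ilu}$ in the {\it last} variable. These unitaries commute with $W,\Pi,P_{\mathcal I}$ and tend weakly to zero. So the strong limit $X^\circ=\lim_lV_l^*XV_l$ exists for all $X\in\mathcal A$. The map $X\mapsto X^\circ$ is a contractive unital homomorphism, which replaces $\Gamma$ by $W$. Let $\dg(X)$ be the compression of $X^\circ$ to $\cH_1$.

We write $X_n\sim X$ if the following holds for every $t>0$. There is a noncommutative polynomial whose value at $(\Gamma,\Pi,P_{\mathcal I})$ is within $t$ of $X$ in norm, and whose value at $(\Gamma_n,\Pi_n,P_{\mathcal I,n})$ is w.h.p.\ within $t$ of $X_n$. This relation respects sums, products and adjoints. The following lemma is proved in the appendix.

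\begin{lemma}\label{transfer}
Suppose that $X_n\sim X$.
\begin{enumerate}[(a)]
\item $\|X_n\|\to\|X\|$ in probability.
\item If $X$ is invertible, then $X_n$ is invertible w.h.p.\ and $X_n^{-1}\sim X^{-1}$.
\item If $\dg(X)=0$, then for every $t>0$ there is $\epsilon>0$ such that, w.h.p., $\|P_BX_nP_B\|\le t$ for all $B$ with $|B|\le\epsilon n$.
\end{enumerate}
\end{lemma}

We identify a bounded kernel $k$ on $[0,1]^2$ with its integral operator on $L^2[0,1]$, so that $kk'$ denotes composition. Define three operators on $\cH$ by
\begin{align*}
(\sC_k\xi)(\omega_1,\omega_2,\ldots)&=\sqrt\gamma\,k(u_1,u_2)\,\xi(\omega_2,\ldots),\\
(\sA_k\xi)(\omega_1,\ldots)&=\sqrt\gamma\int k(u_1,u)\,\xi(\omega,\omega_1,\ldots)\,d\omega,\\
(\sO_k\xi)(\omega_1,\omega_2,\ldots)&=\gamma\int k(u_1,u)\,\xi(\omega,\omega_2,\ldots)\,d\omega,
\end{align*}
where $\sA_k$ and $\sO_k$ vanish on $\cH_1$. Since $\gamma\Ex\chi=\kappa$,
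\begin{equation}\label{rules}
\begin{gathered}
\sO_k\Pi\sC_{k'}=\kappa\sC_{kk'},\qquad \sA_k\Pi\sO_{k'}=\kappa\sA_{kk'},\qquad \sO_k\Pi\sO_{k'}=\kappa\sO_{kk'},\\
\sA_k\Pi\sC_{k'}=\mbox{multiplication by }\kappa\,(kk')(u_1,u_1).
\end{gathered}
\end{equation}
For $\xi\in\{a,h,g\}$ define $\iota_\xi:L^2[0,1]\to\Pi\cH$ by $\iota_\xi\varphi=\varphi(u_1)\Pi\xi$. For $\zeta\in\mathbb C$ let
$$
s_\zeta(u,u')=1\{u'<u\}+\zeta\,1\{u'>u\},\qquad N_n(\zeta)=D_n^{-1}(L_n+\zeta L_n^T).
$$

\begin{lemma}\label{tri}
We have $D_n\sim I$, and $L_n\sim L$ for some $L\in\mathcal A$ with $\Gamma=I+L+L^*$. Hence $N_n(\zeta)\sim N(\zeta):=L+\zeta L^*$. With $s=s_\zeta$,
\begin{equation}\label{N}
\begin{gathered}
N^\circ=\sC_s+\sA_s+\sO_s,\\
\Pi(N-N^\circ)\Pi=\iota_as\iota_a^*-\iota_hs\iota_h^*-\varsigma(\iota_gs\iota_h^*+\iota_hs\iota_g^*).
\end{gathered}
\end{equation}
\end{lemma}

\pf Let $E_B$ denote the columns of $E$ in $B$. By Gaussian singular value bounds \cite{DS} and a union bound, w.h.p.
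$$
\|E_B^TE_B-I\|\le C\sqrt{(|B|+\log n)/n}
$$
for all sets $B$ of consecutive indices. In particular $\|D_n-I\|\to0$. Let $L_n^{(j)}$ be the sum of $P_{\mathcal I,n}\Gamma_nP_{\mathcal I',n}$ over dyadic intervals of length $2^{-j}$ with $\mathcal I'$ to the left of $\mathcal I$. The difference $L_n^{(j+1)}-L_n^{(j)}$ is block diagonal. Each block is a corner of some $E_B^TE_B-I$ with $|B|\le2^{-j}n+1$. Only $O(\log n)$ differences are nonzero, so $\|L_n-L_n^{(j)}\|\le C2^{-j/2}+o(1)$.

Now evaluate the same sum at $\Gamma$, using (\ref{Gamma}) and $W=I+\sqrt\gamma(\ell+\ell^*)+\gamma\ell\ell^*$. The identity contributes nothing. The other terms give the expressions in (\ref{N}), with $s$ replaced by the kernel obtained from $s_0$ by deleting the diagonal dyadic squares. The deleted kernel is bounded by one and supported on $|u-u'|\le2^{-j}$. By the Cauchy--Schwarz inequality, its contribution to each term has norm $O(2^{-j/2})$. So the sums converge in norm to an operator $L$. Taking adjoints gives (\ref{N}) for every $\zeta$, and $s_1=1$ gives $\Gamma=I+L+L^*$. \epf

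Our goal is to decide when
$$
M(\zeta)=\Pi(I+N(\zeta))\Pi
$$
is invertible on $\Pi\cH$. By block triangularity, this is equivalent to invertibility of $I+\Pi N(\zeta)$ on $\cH$.

The map $w\mapsto we^{\kappa(1-w)}$ is starlike, and hence injective, on $|w|<1/\kappa$. By Lagrange inversion, its inverse on $|\zeta|<e^{\kappa-1}/\kappa$ is
$$
w(\zeta)=\sum_{j\ge1}\frac{e^{-\kappa j}(\kappa j)^{j-1}}{j!}\,\zeta^j,\qquad w=\zeta e^{\kappa(w-1)} .
$$
Let $\zeta_0=1/\rho_0$. Since $1<w_0<1/\kappa$, we have $1<\zeta_0<e^{\kappa-1}/\kappa$ and $w(\zeta_0)=w_0$. For $|\zeta|\le\zeta_0$ write $w=w(\zeta)$ and $s=s_\zeta$, and define
$$
\psi=\zeta\int_0^\kappa e^{t(w-1)}dt,\qquad b=1-\psi,\qquad k(u,u')=e^{\kappa(w-1)(u-u')}s_w(u,u').
$$
Then $b(1-w)=1-\zeta$. The Taylor coefficients of $w$ and $\psi$ are non-negative. Hence $|w|<w_0$ for $|\zeta|<\zeta_0$, and
\begin{equation}\label{gain}
|\psi(\zeta)|\le\psi(\zeta_0)=1-\frac{\zeta_0-1}{w_0-1}<1 .
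\end{equation}
In particular $b\neq0$.

\begin{lemma}\label{kernel}
\begin{enumerate}[(a)]
\item For $t>0$, the operator $s_t$ and its transpose have the positive eigenfunctions $t^{-u}$ and $t^u$, with eigenvalue $\Lambda(t)$.
\item For $\mu\ne1$ and any $w\in\mathbb C$, the operator $I-\mu s_w$ is singular if and only if $w\ne1$ and $w=e^{\mu(w-1)}$.
\item $\kappa sk=\kappa ks=s-bk$. This kernel is continuous and equals $\psi$ on the diagonal.
\end{enumerate}
\end{lemma}

\pf Part (a) follows by integration.

(b) The operator $s_w$ is compact. Differentiating $\varphi=\mu s_w\varphi$ shows that $\varphi$ must be a multiple of $e^{\mu(1-w)u}$. For this function, $\varphi-\mu s_w\varphi$ is the constant $(1-we^{\mu(1-w)})/(1-w)$ if $w\ne1$, and $1-\mu$ if $w=1$.

(c) Fix $u'$ and let $F(u)=(bk+\kappa sk-s)(u,u')$. Since $b(1-w)=1-\zeta$, the derivative of $F$ vanishes for $u\ne u'$, and so does its jump at $u'$. Also $k(0,u')=\zeta k(1,u')$, which gives $F(0)=\zeta F(1)$. Hence $F=0$ for $\zeta\ne1$, and by continuity for $\zeta=1$. The reflection $(u,u')\mapsto(1-u',1-u)$ fixes $s$ and $k$ and reverses products, so $ks=sk$. Letting $u'\uparrow u$ gives the diagonal value $1-b$. \epf

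We first treat the operator without the spikes.

\begin{lemma}\label{bulk}
For $|\zeta|\le\zeta_0$ we have, on $\Pi\cH$,
\begin{equation}\label{factor}
M^\circ=(I+\Pi\sA_k)(bI+\Pi\sO_s)(I+\Pi\sC_k).
\end{equation}
All three factors are invertible for $|\zeta|<\zeta_0$, while $M^\circ(\zeta_0)$ is not invertible. For $|\zeta|<\zeta_0$, the compression of $(N^\circ+\psi I)(I+\Pi N^\circ)^{-1}$ to $\cH_1$ is zero.
\end{lemma}

\pf By (\ref{rules}) and Lemma \ref{kernel} (c), the last two factors have product $bI+\Pi\sO_s+\Pi\sC_s$. Multiplying this on the left by $\Pi\sA_k$ gives $\Pi\sA_s+\psi I$. The sum of the two expressions is $M^\circ$, which proves (\ref{factor}). The same rules show that the middle factor has inverse $(I-\Pi\sO_k)/b$.

For a bounded function $\phi$ of $u$, the operator $(\Pi\sC_k)^*\phi\,\Pi\sC_k$ is multiplication by
$$
(\mathcal T\phi)(u')=\kappa\int_0^1|k(u,u')|^2\phi(u)\,du .
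$$
Thus $\|(\Pi\sC_k)^j\|^2=\|\mathcal T^j1\|_\infty$. Up to conjugation by a positive exponential, $\mathcal T$ is $\kappa$ times the transpose of $s_{|w|^2}$. By Lemma \ref{kernel} (a), the spectral radius of $\Pi\sC_k$ is $(\kappa\Lambda(|w|^2))^{1/2}$; for $w=0$ it is zero by monotonicity. The same holds for $\Pi\sA_k$ on $\Pi\cH$, by taking adjoints. This radius is less than one when $|\zeta|<\zeta_0$.

At $\zeta_0$ the radius is one. Conjugation by the unitary which equals $e^{ijt}$ on $\cH_j$ shows that the spectrum of $\Pi\sC_k$ is invariant under rotation. So $-1$ is a boundary point of this spectrum, and hence an approximate eigenvalue. By (\ref{factor}), $M^\circ(\zeta_0)$ is not bounded below.

Finally let $|\zeta|<\zeta_0$, $\xi\in\cH_1$, and $d=(I+\Pi\sC_k)^{-1}\xi$. From $d=\xi-\Pi\sC_kd$ and (\ref{rules}) we get $\sA_sd=-\psi d$ and $\sO_sd=-\kappa\sC_{sk}d$. Therefore
$$
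(N^\circ+\psi I)d=b\,\sC_kd\perp\cH_1,\qquad (I+\Pi N^\circ)d=(I-\psi\Pi)\xi .
$$
The last claim follows, since $I-\psi\Pi$ maps $\cH_1$ onto itself. \epf

We now restore the spikes.

\begin{lemma}\label{out}
$M(\zeta)$ is invertible for $|\zeta|<1/\rho_*$, and fails to be invertible at some point with $|\zeta|=1/\rho_*$. Moreover $\rho_*<1$.
\end{lemma}

\pf Since $X\mapsto X^\circ$ is a homomorphism, Lemma \ref{bulk} shows that $M(\zeta_0)$ is not invertible. Let $|\zeta|<\zeta_0$. On $\Pi\cH$, the definitions give $\sA_k\iota_\xi=0$ and $\iota_\xi^*\sC_k=0$ for $\xi\in\{a,h\}$, and
$$
\Pi\sA_k\iota_g=\kappa\iota_hk,\quad \iota_g^*\sC_k=\kappa k\iota_h^*,\quad \Pi\sO_k\iota_g=\kappa\iota_gk,\quad \iota_g^*\iota_g=\kappa\|h\|^2I .
$$
By (\ref{N}) and (\ref{factor}), the operator $(I+\Pi\sA_k)^{-1}M(I+\Pi\sC_k)^{-1}$ equals
$$
bI+\Pi\sO_s+\iota_as\iota_a^*-\iota_hs(I-2\varsigma\kappa k)\iota_h^*-\varsigma(\iota_gs\iota_h^*+\iota_hs\iota_g^*).
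$$
Its block on the complement of $\Pi\cH_1$ is the invertible operator $bI+\Pi\sO_s$. Since $(I-\kappa k)s=bk$, we have $\iota_g^*(bI+\Pi\sO_s)^{-1}\iota_gs=\kappa\|h\|^2k$. The Schur complement on $\Pi\cH_1$ is therefore
$$
bI+\iota_as\iota_a^*-\iota_hs\big(I-(2\varsigma-\varsigma^2\|h\|^2)\kappa k\big)\iota_h^*=bI+\iota_as\iota_a^*-b\,\iota_hk\iota_h^* .
$$
Recall that $I+XY$ is invertible exactly when $I+YX$ is. Also $\iota_\xi^*\iota_{\xi'}=\Ex[\chi\xi\xi']I$ for $\xi,\xi'\in\{a,h\}$. So $M$ is invertible if and only if
$$
I+\begin{pmatrix}-k&0\\0&s/b\end{pmatrix}\begin{pmatrix}\Ex[\chi h^2]&\Ex[\chi ah]\\\Ex[\chi ah]&\Ex[\chi a^2]\end{pmatrix}
$$
is invertible on $L^2[0,1]\oplus L^2[0,1]$. Multiply the second row by $I-\kappa k$, whose inverse is $I+\kappa s/b$. The result is $I-J\otimes k$. Now triangularize $J$, and note that $k$ is similar to $s_w$. By Lemma \ref{kernel} (b), $M(\zeta)$ is singular exactly when $w(\zeta)\in\mathcal W$. The first assertion follows from (\ref{rate}) and the injectivity of $w\mapsto we^{\kappa(1-w)}$.

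Since $w(1)=1\notin\mathcal W$, the operator $M(1)$ is invertible. For $|\zeta|\le1$ with $\zeta\neq1$,
$$
\frac{2}{1-\zeta}(I+L+\zeta L^*)=\frac{1+\zeta}{1-\zeta}\,\Gamma+I+L-L^* .
$$
The self-adjoint part of the right side is at least $I$, because $\Gamma\ge0$. So $M(\zeta)$ is invertible on the closed unit disc, and $\rho_*<1$. \epf

\section{Convergence analysis of the full algorithm}\label{sec:full}

In this section we drop the subscript $n$ from $D_n$. By Lemma \ref{tri} we may assume that $\|E\|,\|L_n\|\le C$ and $1/2\le D_{ii}\le2$. Define the margin of coordinate $i$ by
$$
\delta_i=D_{ii}|x_i^*|\quad(i\in S),\qquad \delta_i=\lambda-|v_i|\quad(i\notin S).
$$
Let $\bd^r=\x^r-\x^*$. The point $\x^*$ is fixed by Algorithm 1, and $\eta_\lambda$ is non-decreasing and $1$-Lipschitz. Subtracting the two updates gives, for $r\ge1$,
\begin{equation}\label{rec}
\bd^r=\Theta^r\bp^r,\qquad \bp^r=-D^{-1}(L_n\bd^r+L_n^T\bd^{r-1}),
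\end{equation}
where $\Theta^r$ is diagonal with entries in $[0,1]$. At $\x^*$, the argument of $\eta_\lambda$ in coordinate $i$ is at distance $\delta_i$ from $\{-\lambda,\lambda\}$. Therefore
\begin{equation}\label{safe}
2|p_i^r|<\delta_i\quad\Longrightarrow\quad \operatorname{sign}(x_i^r)=\operatorname{sign}(x_i^*)\ \mbox{ and we may take }\ \Theta^r_{ii}=1\{i\in S\}.
\end{equation}
From (\ref{rec}) we have $(d_i^r)^2\le d_i^rp_i^r$. Multiplying by $D_{ii}$ and summing gives $\langle\bd^r,(D+L_n)\bd^r\rangle\le-\langle\bd^r,L_n^T\bd^{r-1}\rangle$. The left side equals $\frac12\langle\bd^r,(\Gamma_n+D)\bd^r\rangle$, which is at least $\frac14\|\bd^r\|^2$. Hence
\begin{equation}\label{lip}
\|\bd^r\|+\|\bp^r\|\le C\|\bd^{r-1}\| .
\end{equation}
The next lemma is proved in the appendix.

\begin{lemma}\label{margin}
\begin{enumerate}[(a)]
\item For every $\epsilon>0$ there is $t>0$ such that, w.h.p., at most $\epsilon n$ indices have $\delta_i\le t$.
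\item W.h.p., $\min_i\delta_i\ge1/(n\log n)$.
\end{enumerate}
\end{lemma}

We first obtain a dimension-free rate which is not sharp. The argument is the error bound method of \cite{LT}, with a growth estimate of the kind used in \cite{BM}.

\begin{lemma}\label{entry}
For every $R$ there are $C,c>0$ such that, w.h.p., $\|\bd^r\|\le Ce^{-cr}\sqrt n$ for all $r$ and all $\|\x^0\|\le R\sqrt n$.
\end{lemma}

\pf Fix $\kappa'\in(\kappa,1)$. For $|B|=j\le m$, the least singular value of $E_B$ is at most $t$ with probability at most $(emt/(m-j+1))^{m-j+1}$ \cite{CD}. By a union bound over at most $2^n$ sets, w.h.p.\ every $E_B$ with $|B|\le\kappa'm$ has least singular value at least some $c>0$.

By Lemma \ref{margin} (a), we can choose $t,\epsilon>0$ so that w.h.p.\ the set $S'=S\cup\{i:\delta_i\le t\}$ has at most $\kappa'm-\epsilon n$ elements. Let $\bd=\x-\x^*$ and $\Delta=f(\x)-f(\x^*)$. The KKT conditions give
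\begin{equation}\label{gap}
\Delta=\tfrac12\|E\bd\|^2+\sum_i(\lambda|x_i|-v_ix_i)\ge\tfrac12\|E\bd\|^2+t\sum_{i\notin S'}|d_i| .
\end{equation}
Let $B$ consist of $S'$ and the $\lfloor\epsilon n\rfloor$ other indices with the largest $|d_i|$ (all of them, if there are fewer). The part of $\bd$ outside $B$ has norm at most $\lfloor\epsilon n\rfloor^{-1/2}\sum_{i\notin S'}|d_i|$. Applying the singular value bound to the part inside $B$ gives $\|\bd\|\le C(\sqrt\Delta+\Delta/\sqrt n)$.

Let $\Delta_r=f(\x^r)-f(\x^*)$. Since $\Delta_r\le f(\x^0)\le Cn$ w.h.p., we get $\|\bd^r\|\le C\sqrt{\Delta_r}$. The function $f$ is $\frac12$-strongly convex in each coordinate, so $\Delta_r-\Delta_{r+1}\ge\frac14\|\x^{r+1}-\x^r\|^2$. Coordinatewise optimality gives $L_n^T(\x^{r+1}-\x^r)\in\partial f(\x^{r+1})$. By convexity,
$$
\Delta_{r+1}\le C\|\x^{r+1}-\x^r\|\,\|\bd^{r+1}\|\le C\sqrt{\Delta_r-\Delta_{r+1}}\sqrt{\Delta_{r+1}} .
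$$
Thus $\Delta_r$ decreases by a fixed factor in every cycle, and the result follows. \epf

The following lemma carries the sharp rate from the linearized cycle to the algorithm. The idea is that the coordinates in a small set hardly interact with each other. Each of them feels mainly its own past, through the transfer function $\psi$, and by (\ref{gain}) this feedback has gain less than one.

\begin{lemma}\label{switch}
For every $\rho\in(\rho_*,1)$ there are $C,\epsilon>0$ such that the following holds w.h.p. Let $|B|\le\epsilon n$. Let $\Theta^1,\Theta^2,\ldots$ be any diagonal matrices with entries in $[0,1]$ which agree with $\Pi_n$ outside $B$. Then every solution of (\ref{rec}) satisfies $\|\bd^r\|\le C\rho^r\|\bd^0\|$ for all $r$.
\end{lemma}

\pf For $|\zeta|\le1/\rho$ let
$$
Y_n(\zeta)=(I+\Pi_nN_n(\zeta))^{-1},\qquad X_n(\zeta)=(N_n(\zeta)+\psi(\zeta)I)\,Y_n(\zeta).
$$
By Lemmas \ref{transfer} (b), \ref{bulk} and \ref{out}, these matrices exist w.h.p., and $X_n(\zeta)\sim X(\zeta)$ with $\dg(X(\zeta))=0$. Put $t=(1-\psi(\zeta_0))/2$. Lemma \ref{transfer} gives $C$ and $\epsilon$ such that, w.h.p.,
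\begin{equation}\label{unif}
\|Y_n(\zeta)\|+\|X_n(\zeta)\|\le C,\qquad \max_{|B|\le\epsilon n}\|P_BX_n(\zeta)P_B\|\le t .
\end{equation}
The limiting inverses are bounded on the closed disc, and $N_n(\zeta)$ is affine in $\zeta$ with bounded slope. So a finite net and the resolvent identity make (\ref{unif}) uniform over $|\zeta|\le1/\rho$.

To bound $\bd^r$ for a given $r$, we may assume that $\Theta^j=\Pi_n$ for $j>r$. Let $\be^j=(\Theta^j-\Pi_n)\bp^j$. This vector is supported on $B$, vanishes for $j>r$, and satisfies $|e_i^j|\le|p_i^j|$. Form the series $\bd=\sum_{j\ge1}\zeta^j\bd^j$, and likewise $\bp$ and $\be$. With $\bq=-\zeta D^{-1}L_n^T\bd^0$, the recursion (\ref{rec}) reads $\bp=\bq-N_n\bd$ and $\bd=\Pi_n\bp+\be$. Hence
$$
\bd=Y_n(\be+\Pi_n\bq),\qquad \bp=\psi\bd+\bq-X_n(\be+\Pi_n\bq).
$$
As $\be$ is a polynomial, all these series converge on the closed disc. Let $\|\cdot\|_\rho$ be the root mean square norm on the circle $|\zeta|=1/\rho$. By Parseval's identity, $\|\bd\|_\rho^2=\sum_{j\ge1}\rho^{-2j}\|\bd^j\|^2$. In particular, $\|P_B\bd\|_\rho$ and $\|\be\|_\rho$ are both at most $\|P_B\bp\|_\rho$. Now (\ref{gain}) and (\ref{unif}) give
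$$
\|P_B\bp\|_\rho\le(\psi(\zeta_0)+t)\|P_B\bp\|_\rho+C\|\bd^0\|=(1-t)\|P_B\bp\|_\rho+C\|\bd^0\| .
$$
Thus $\|\be\|_\rho\le C\|\bd^0\|$, and therefore $\rho^{-r}\|\bd^r\|\le\|\bd\|_\rho\le C\|\bd^0\|$. \epf

\noindent{\it Proof of Theorem \ref{main}} Lemma \ref{out} shows that $\rho_*<1$.

(a) We may assume that $\rho<1$. Fix $\rho'\in(\rho_*,\rho)$, and take $C_1,\epsilon$ from Lemma \ref{switch} applied to $\rho'$. Choose an integer $l\ge1$ with $C_1(\rho')^l\le\rho^l$. Choose $t$ so that w.h.p.\ at most $\epsilon n/2$ margins are at most $t$.

Suppose that $\|\bd^r\|\le\epsilon'\sqrt n$. By (\ref{lip}) and Chebyshev's inequality, if $\epsilon'$ is a small enough constant, then at most $\epsilon n/2$ indices satisfy $2|p_i^{r+j}|\ge t$ for some $1\le j\le l$. By (\ref{safe}), the matrices $\Theta^{r+1},\ldots,\Theta^{r+l}$ then agree with $\Pi_n$ outside one set of size at most $\epsilon n$. Lemma \ref{switch} gives $\|\bd^{r+l}\|\le\rho^l\|\bd^r\|$, and the argument can be repeated from $r+l$.

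By Lemma \ref{entry}, the condition $\|\bd^r\|\le\epsilon'\sqrt n$ holds at some time $r_0$ which depends on neither $n$ nor $\x^0$. We bound the first $r_0$ cycles, and the fewer than $l$ cycles left over at the end, by (\ref{lip}). This proves (a).

(b) Let $T_n=-(I+\Pi_nN_n(0))^{-1}\Pi_nD^{-1}L_n^T\Pi_n$. W.h.p.\ all margins are positive. By (\ref{safe}) and (\ref{lip}), we then have $\bd^r=T_n^r\bd^0$ for all sufficiently small $\bd^0$ supported on $S$. By Lemma \ref{transfer} (b), $T_n\sim T$, where $M(\zeta)=M(0)(I-\zeta T)$ on $\Pi\cH$. Lemma \ref{out} says that $T$ has spectral radius $\rho_*$. Hence $\|T_n^r\|\to\|T^r\|\ge\rho_*^r>\rho^r$ in probability. Take $\bd^0$ to be a small multiple of a leading right singular vector of $T_n^r$. \epf

\section{Applications}\label{sec:app}

\subsection{The number of cycles needed to find the selected model}

Finite identification of the model is known for a fixed nondegenerate problem \cite{T17,KBGSV}. Theorem \ref{main} bounds the time it takes.

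\begin{thm}\label{ident}
Assume (A1)--(A3), let $\x^0={\bf 0}$, and fix $\epsilon>0$. W.h.p., $\operatorname{sign}(x_i^r)=\operatorname{sign}(x_i^*)$ for all $i$ and all
$$
r\ge\Big(\frac32+\epsilon\Big)\frac{\log n}{\log(1/\rho_*)} .
$$
\end{thm}

\pf By Lemma \ref{known}, $\|\x^*\|\le C\sqrt n$ w.h.p. Theorem \ref{main} (a) and (\ref{lip}) give $\|\bp^r\|\le C\rho^r\sqrt n$ for any fixed $\rho>\rho_*$. If $\rho$ is close enough to $\rho_*$, this is $O(n^{-1-\epsilon/2})$ for the stated $r$. Apply Lemma \ref{margin} (b) and (\ref{safe}). \epf

So CCM finds the exact lasso model in $O(mn\log n)$ arithmetic operations, which is within a logarithm of the cost of reading $E$. We do not claim that the constant $3/2$ is optimal.

\subsection{The cyclic order compared with a random order}

We first locate the phase transition. Let $\mu_c=1/\Lambda(w_0)=\kappa(1+w_0)/2$. The Cauchy--Schwarz inequality gives $\Lambda(w_0)^2\le\Lambda(w_0^2)$, so $\mu_c\ge\sqrt\kappa$.

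\begin{lemma}\label{phase}
If both eigenvalues of $J$ have modulus at most $\mu_c$, then $\rho_*=\rho_0$. If $J$ has a real eigenvalue greater than $\mu_c$, then $\rho_*>\rho_0$.
\end{lemma}

\pf Suppose that $w\in\mathcal W$ arises from $\mu$. Then $1/\mu$ is an eigenvalue of $s_w$, by Lemma \ref{kernel} (b). As $|s_w|=s_{|w|}$, Lemma \ref{kernel} (a) gives $1/|\mu|\le\Lambda(|w|)<1/\mu_c$. This proves the first claim. If $\mu_c<\mu<1$, then $\mu\Lambda(w)=1$ has a root $w\in(1,w_0)$, and this root lies in $\mathcal W$. The function $e^{\kappa(w-1)}/w$ is strictly decreasing on $(1,1/\kappa)$, so $\rho_*>\rho_0$. \epf

In random coordinatewise minimization, each step updates an independent uniformly chosen coordinate. Let $\tilde\x^r$ be the iterate after $rn$ steps, and let $\tilde\Ex$ denote expectation over these choices. A given coordinate is never chosen with probability $(1-1/n)^{rn}$. Hence
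$$
\tilde\Ex\|\tilde\x^r-\x^*\|^2\ge(1-1/n)^{rn}\|\x^0-\x^*\|^2,
$$
and in high dimensions the root mean square rate of this method is never better than $e^{-1/2}$.

\begin{thm}\label{order}
Fix $\epsilon>0$. Each of the following occurs for some choice of $\gamma,\sigma,\lambda$ and the law of $\beta$.
\begin{enumerate}[(a)]
\item $\rho_*=\rho_0<\epsilon$.
\item $\kappa<\epsilon$ and $\rho_0<\epsilon$, but $\rho_*>1-\epsilon$. At the same time, w.h.p., every $\x^0$ which is supported on $S$ and close enough to $\x^*$ satisfies $\tilde\Ex\|\tilde\x^r-\x^*\|^2\le Ce^{-r/3}\|\x^0-\x^*\|^2$ for all $r$.
\end{enumerate}
\end{thm}

\pf We prescribe $\tau=1$, $\theta$, $\gamma$ and the law of $\beta$. If $\Ex h^2<1$ and $\kappa<1$, then (\ref{fixed}) holds with $\sigma^2=1-\Ex h^2$ and $\lambda=\theta(1-\kappa)$. Note also that $\rho_0=w_0^{-(w_0-1)/(w_0+1)}\to0$ as $\kappa\to0$.

(a) Fix $\gamma$ and a bounded $\beta$ with $0<\gamma\Ex\beta^2<1$, and let $\theta\to\infty$. Then $\kappa\to0$ and $\Ex h^2\to\gamma\Ex\beta^2$. The entries of $J$ are $O(\Ex[\chi(Z^2+\theta^2)])$, which is $o(\sqrt\kappa)$ by the Cauchy--Schwarz inequality. Apply Lemma \ref{phase}.

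(b) The substitution $w=1-z/\mu$ turns $w=e^{\mu(w-1)}$ into $(1-z/\mu)e^z=1$. By Hurwitz's theorem, this equation has a root tending to $2\pi i$ as $\mu\to-\infty$. So we can fix $\nu>0$ such that every $\mu<-\nu$ gives a root $w\ne1$ with $|w|<2$ and $|e^{\kappa(w-1)}/w|>1-\epsilon$ for all $\kappa\in(0,1)$.

Let $\gamma=\nu/(\theta^2\,\mathbb P(|Z|>\theta))$. Let $\beta=2\theta$ with probability $1/(2\gamma\theta^2)$, and $\beta=0$ otherwise. Let $\theta\to\infty$. Given $\beta=0$ and $\chi=1$, the overshoot $|Z|-\theta$ is $O(1/\theta)$ in root mean square. Given $\beta=2\theta$, we have $\eta_\theta(U)-\beta=Z-\theta$ unless $Z<-\theta$. It follows that $\Ex[\chi a^2]=\kappa\theta^2\to\nu+\frac12$, that $\Ex h^2\to\frac12$, and that
$$
J\to\begin{pmatrix}1/2&-1/2\\1/2&-\nu-1/2\end{pmatrix}.
$$
The limit has trace $-\nu$ and determinant $-\nu/2$, so it has a simple real eigenvalue below $-\nu$. Since $\kappa\to0$ and $w_0\to\infty$, the claims on $\kappa,\rho_0,\rho_*$ hold for large $\theta$.

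By (\ref{spiked}), under $\mathbb Q$ the matrix $E_S^TE_S$ dominates a Wishart matrix whose population covariance is at least $(1-\|\bh\|^2)I$. By \cite{DS} and Lemma \ref{law}, its least eigenvalue is w.h.p.\ at least $(1-\sqrt\kappa)^2(1-\Ex h^2)-o(1)$. For large $\theta$ this exceeds $\frac13\max_iD_{ii}$. Start from a point supported on $S$ in a sufficiently small sublevel set of $f$. Then all iterates keep the signs of $\x^*$, and $\Delta=\frac12\bd^T\Gamma_n\bd$. As in \cite{LL}, one step lowers $\Delta$ in expectation by
$$
\frac1n\sum_{i\in S}\frac{(\Gamma_n\bd)_i^2}{2D_{ii}}\ge\frac{\Delta}{3n}.
$$
The last claim follows, since $\Delta$ and $\|\bd\|^2$ are comparable. \epf

The starting points in (b) include those of Theorem \ref{main} (b), so the two orders are compared from the same points. The slowdown comes from the term $\ba\ba^T$ in (\ref{spiked}). Up to sign, all selected columns have the same inner product with the residual. Selection thus produces, out of independent predictors, the equicorrelated structure used in the worst case examples of \cite{SY,LW}.

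\section*{Appendix}

\noindent{\it Proof of Lemma \ref{law}} Condition on $\bb$. Fix a support $S$ with $0<|S|=j<m$, and fix the signs on $S$, which determine $\bv_S$. Let the columns of $O_\z$ be an orthonormal basis of $\z^\perp$, chosen smoothly in $\z$ outside a null set. Write
$$
E=\z\bv^T/\|\z\|^2+O_\z G,\qquad \y=\z+E_S\x^*_S .
$$
Up to null sets, this parametrizes the pairs $(E,\y)$ with the given support and signs by $(G,\z,\x_S^*,\bv_{S^c})$. The KKT conditions restrict only $\x_S^*$ and $\bv_{S^c}$.

To find the Jacobian, let $\bv_S$ vary as well. For fixed $E$, the linear map $(\z,\x_S^*)\mapsto(\y,\bv_S)=(\z+E_S\x_S^*,E_S^T\z)$ has determinant $\pm\det(E_S^TE_S)$. For fixed $\z$ we have $dE=\|\z\|^{-n}dG\,d\bv$. Therefore
$$
dE\,d\y\,d\bv_S=\det(E_S^TE_S)\,\|\z\|^{-n}\,dG\,d\z\,d\x_S^*\,d\bv_{S^c}\,d\bv_S .
$$
The change of variables is smooth and preserves $\bv_S$, so it has this same Jacobian for each fixed $\bv_S$.

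The density of $(E,\y)$ is proportional to $\exp(-\frac m2\|E\|_F^2-\frac1{2\sigma^2}\|\z+E(\x^*-\bb)\|^2)$. Hence the conditional density of $G$ given $(\bb,\x^*,\z,\bv)$ is proportional to
$$
\det(E_S^TE_S)\exp\Big(-\frac m2\|G\|_F^2-\frac{\|G(\x^*-\bb)\|^2}{2\sigma^2}\Big).
$$
Without the determinant, the rows of $G$ are independent $N(0,(I-\bh\bh^T)/m)$. Since $\Gamma_n=G^TG+\ba\ba^T$, this is the law $\mathbb Q$.

It remains to control the determinant under $\mathbb Q$. Stack $\ba_S^T$ on top of $G_S$. A linear change of columns makes the Gaussian rows standard and the first row equal to $(0,\ldots,0,t)$. By Gram--Schmidt, the determinant is a constant times a product of independent variables $\chi^2_{m-1},\ldots,\chi^2_{m-j+1}$ and $t^2+\chi^2_{m-j}$. So the conditional likelihood ratio has second moment at most $(1+2/(m-j))^j$. This is bounded on the event $j\le(1+\kappa)m/2$, which holds w.h.p. The Cauchy--Schwarz inequality completes the proof. \epf

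\noindent{\it Proof of Lemma \ref{transfer}} Part (b) follows from (a): if a polynomial $Y$ is close to $X^{-1}\in\mathcal A$, then $\|X_nY_n-I\|$ is small w.h.p. By approximation and Lemma \ref{law}, it is enough to work under $\mathbb Q$ with a polynomial $X$, and to prove (a) and the bound $\|P_BX_nP_B\|\le\|\dg(X)\|+t$.

Let $P_1,\ldots,P_l$ be the atoms of the partition generated by $\Pi$ and the dyadic intervals in $X$, and let $P_{j,n}$ be the corresponding matrices. Condition on $(\bb,\x^*,\z,\bv)$. By passing to subsequences, we may treat the limits in Lemma \ref{known} and (\ref{gram}) as deterministic.

We use strong asymptotic freeness in the following form. For every polynomial in $W_n,P_{1,n},\ldots,P_{l,n}$, the normalized trace and the norm converge in probability to those of the same polynomial in the reduced free product of a Marchenko--Pastur element of ratio $\gamma$ and the limiting projections. This is the theorem on GOE and deterministic matrices \cite{CM,FSW}, applied with $G_0$ a rescaled off-diagonal block of a GOE matrix.

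The operators $W,P_j$ realize this free product, with the state $\langle1,\cdot\,1\rangle$ given by $1\in\cH_1$. Indeed, on the vectors $\ell^j1$ the operator $W$ is the Jacobi matrix of the Marchenko--Pastur law. Centered polynomials in $W$ are combinations of $\ell^i\ell^{*j}$ with $i+j>0$. Their alternating products with centered functions $\phi$ have mean zero, because $\ell^*\phi\ell=0$ and $\ell^*\cH_1=0$. So $W$ is free from $L^\infty(\Omega)$. By induction on the level, $1$ is cyclic for the algebra they generate. Hence norms on $\cH$ are the reduced norms. The rule $\ell^*\phi\ell=\Ex\phi$ also shows that the compression to $\cH_1$ of a polynomial $Y$ in $W,P_j$ is a linear combination $\bar Y$ of the $P_j$.

Fix such a polynomial $Y$, and let $\bar Y_n=\sum_j(\tr P_{j,n}Y_n/\tr P_{j,n})P_{j,n}$. The coefficients of $\bar Y_n$ converge to those of $\bar Y$. The law of $Y_n$ is unchanged if we conjugate it by independent Haar rotations of the ranges of the $P_{j,n}$. By concentration on products of special orthogonal groups \cite{Meckes}, for fixed unit vectors $\bxi,\bxi'$,
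$$
\mathbb Q\big(|\langle\bxi,(Y_n-\bar Y_n)\bxi'\rangle|>t,\ \|Y_n\|\le\|Y\|+1\big)\le4e^{-cnt^2}.
$$
This has two consequences. First, by (\ref{gram}), $\langle\bxi,Y_n\bxi'\rangle\to\langle\xi,Y\xi'\rangle$ for $\xi,\xi'\in\{a,h\}$. Second, take a union bound over all $B$ with $|B|\le\epsilon n$ and over $\frac14$-nets of the unit vectors supported on $B$. There are $e^{O(\epsilon\log(1/\epsilon))n}$ terms. So for small $\epsilon$, w.h.p.\ $\|P_B(Y_n-\bar Y_n)P_B\|$ and $\|P_B(Y_n-\bar Y_n)\bxi\|$ are at most $2t$ for all such $B$ and $\bxi\in\{\ba,\bh\}$. Uniform integrability makes $\|P_B\bar Y_n\bxi\|$ small as well.

Let $X_n^\circ$ be $X_n$ with $\Gamma_n$ replaced by $W_n$. By (\ref{spiked}), $X_n-X_n^\circ$ is a fixed finite sum, with convergent coefficients, of rank one matrices $(Y_n\bxi)(Y_n'\bxi')^*$ with $\bxi,\bxi'\in\{\ba,\bh\}$. The second consequence now gives the required bound on $\|P_BX_nP_B\|$, which proves (c). The first gives $\|X_n-X_n^\circ\|\to\|X-X^\circ\|$, since this norm is a continuous function of the coefficients and of a Gram matrix.

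For (a) we may replace $X$ by $X^*X$. We know that $\|X_n^\circ\|\to\|X^\circ\|\le\|X\|$. Also $\|X_n^\circ\|\le\|X_n\|+o(1)$. This is because $\|X^\circ\|$ is the right edge of the limiting spectral distribution, which is unchanged by perturbations of bounded rank. Applying the previous paragraph to $X^j$ and using the triangle inequality gives
$$
\|X_n\|^j\le3\|X\|^j+o(1),\qquad \|X\|^j\le3\|X_n\|^j+o(1)
$$
in probability. As $j$ is arbitrary, (a) follows. \epf

\noindent{\it Proof of Lemma \ref{margin}} (a) We have $\delta_i\ge\min(\frac12,1-\kappa)\,\big||U_i|-\theta\big|$. The claim follows from Lemma \ref{known}, because $U$ has no atoms.

(b) Let $\z^{(i)}$ be the lasso residual for the response $\y$ when column $i$ is removed, and let $t_i=E_{\cdot i}^T\z^{(i)}$. By the identity in (\ref{gap}), setting $x_i^*$ to zero raises $f$ by $\frac12D_{ii}(x_i^*)^2$. The minimizer without column $i$ does at least as well, so the same identity gives
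$$
\|\z^{(i)}-\z\|\le D_{ii}^{1/2}|x_i^*| .
$$
Hence $|t_i-v_i|\le D_{ii}|x_i^*|$, and so $\big||t_i|-\lambda\big|\le\delta_i$ whether or not $i\in S$.

By Lemma \ref{known}, $\max_i(|x_i^*|+|\beta_i|)=o(\sqrt n)$ in probability. So for a small $c>0$ the events $\mathcal G_i=\{\|\z^{(i)}\|\ge c\sqrt m,\ \beta_i^2\le m\}$ w.h.p.\ all hold. Given $\y$, $\bb$ and the other columns, which determine $\z^{(i)}$ and $\mathcal G_i$, the column $E_{\cdot i}$ is Gaussian with covariance $(m+\beta_i^2/\sigma^2)^{-1}I$. On $\mathcal G_i$, the conditional density of $t_i$ is therefore bounded by a constant. Thus $\mathbb P(\delta_i\le t,\ \mathcal G_i)\le Ct$, and a union bound with $t=1/(n\log n)$ completes the proof. \epf

\end{document}
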